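# A Short Proof of the Utility Bound for Private Hierarchical Clustering in Federated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated network can learn its community structure while every user keeps their contacts private. The PrivaCT algorithm of Kolluri, Baluta and Saxena does this by sampling a hierarchical cluster tree from noisy degree vectors, and their main theorem bounds the resulting loss in Dasgupta's cost. We give a short proof of that theorem. The total magnitude of the noise controls the error of all trees at once, so no covariance analysis is needed. We obtain the original constants and a higher success probability. The original derivation discards a term $\ln N$, where $N$ is the number of trees, assuming it to be negligible. We prove the bound with this term for every privacy budget, and without it under that assumption. A one-edge graph shows that some such assumption is necessary.

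## 1 Introduction

In a federated social network, contact lists stay on the users' devices. A provider that wants to find communities must therefore work from privatized reports. Kolluri, Baluta and Saxena [1] proposed PrivaCT for this task. Each user sends one vector of neighbor counts with Laplace noise added, and the provider samples a hierarchical cluster tree (HCT) from these vectors.

The main theorem of [1, Section 5.2] bounds the expected utility loss of that tree by

$$
B=\frac{2K}{\epsilon}\left(\frac32+\frac{6}{\sqrt K}\right)\rho,
\qquad \rho=\frac{n^3-n}{3}.
$$

Here $n$ is the number of users, $K$ is the length of a report, and $\epsilon$ is the privacy budget. The proof studies the noisy cost of a fixed tree. This is a sum of dependent terms, and most of the work goes into its bias and variance. We ask: *Can the bound be proved without studying the distribution of any tree's cost?*

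It can. Our contributions are as follows.

- ***Conceptual:*** We charge the error to users instead of pairs of users. The only statistic of the noise that remains is a sum of independent exponential variables (Section 3).
- ***Technical:*** Two short lemmas give the expectation and tail bounds for PrivaCT. The guarantee for its non-private version, GenTree, is the case of zero noise (Section 4).
- ***Scope:*** The derivation in [1] assumes that $\ln N$ is much smaller than $B$, although the statement omits this. We show that $\ln N\le B/4$ suffices, and that the statement is false without any restriction (Section 5).

## 2 Motivation & Problem

### 2.1 Problem Setup

Fix a graph on the users $1,\dots,n$, with $n\ge3$, and a partition of the users into $K\ge1$ bins. PrivaCT draws the partition at random, independently of the noise. Our upper bounds hold for every partition, so they can be averaged over that choice.

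**Degree vectors.** The vector $d_i\in\mathbb Z^K$ counts the neighbors of user $i$ in each bin. The user reports $d_i+R_i$. The $nK$ coordinates of $R=(R_1,\dots,R_n)$ are independent, each with the Laplace density $\frac\epsilon2e^{-\epsilon|x|}$. As in [1], dissimilarities are $L_1$ distances, raised to $1$ if they are smaller:

$$
S_{ij}=\max\{1,\|d_i-d_j\|_1\},\qquad
\bar S_{ij}=\max\{1,\|d_i+R_i-d_j-R_j\|_1\}.
$$

**Hierarchical cluster trees.** An HCT is a rooted full binary tree whose leaves are the users, with children unordered. A tree on $m-1$ leaves has $2m-3$ nodes, and leaf $m$ can be attached above any of them. By this count and the AM–GM inequality, the number of HCTs is

$$
N=1\cdot3\cdots(2n-3)\le (n-1)^{n-1}. \tag{1}
$$

**Dasgupta's cost function.** Let $L_T(i,j)\in[2,n]$ be the number of leaves below the least common ancestor of $i$ and $j$ in $T$. The true and noisy costs are

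$$
f(T)=\sum_{i<j}S_{ij}L_T(i,j),\qquad g(T)=\sum_{i<j}\bar S_{ij}L_T(i,j).
$$

Each pair is counted once, which is the normalization that gives a clique the cost $\rho$. Higher cost is better. Let $T^*$ maximize $f$, and write $OPT=f(T^*)$. The *utility loss* of a tree is $\ell(T)=OPT-f(T)\ge0$.

**The algorithms.** PrivaCT runs a Markov chain on HCTs. As in [1], we analyze its output $T_{dp}$ at stationarity, where

$$
\Pr[T_{dp}=T\mid R]=\frac{e^{g(T)}}{\sum_{T'}e^{g(T')}}. \tag{2}
$$

GenTree is the same sampler with $R=0$.

### 2.2 Challenges in the Original Analysis

The theorem in [1] asserts the bound $B$ together with concentration of the loss. Its proof gives the concentration claim the following quantitative form. With probability at least $8/9$ over the noise,

$$
\Pr[\ell(T_{dp})\ge B+2\ln N\mid R]\le e^{-n\ln n}. \tag{3}
$$

The last step of that proof drops $\ln N$ as negligible and reports $B$ as the bound on the expected loss.

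The route to (3) computes the density of a difference of Laplace variables and bounds the bias of $g(T)$. It then bounds the variances and covariances of the entries of $\bar S$ and applies Chebyshev's inequality to $g(T)$. This controls a tree chosen in advance. The estimate is then applied to the most probable low-cost tree, which depends on the noise, so that step needs a further argument. An estimate that holds for all trees at once avoids the issue.

## 3 Our Solution

### 3.1 Key Insights

Moving the point $d_i$ by $R_i$ changes each of its $n-1$ distances by at most $\|R_i\|_1$. When two trees are compared, the weights they give to a distance differ by at most $n-2$. We therefore define

$$
W=\sum_{i=1}^n\|R_i\|_1,\qquad \Delta=(n-1)(n-2)\,W .
$$

The quantity $\Delta$ does not depend on any tree, so it also controls trees selected after the noise is drawn. Moreover, $W$ is a sum of $nK$ independent exponential variables, so its mean and variance are immediate.

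## 4 Theoretical Bound On Utility Loss

We state the results here and prove them in Appendix A.1.

### 4.1 Utility Loss: GenTree

**Theorem 4.1.** *The output $T$ of GenTree satisfies*

$$
\mathbb E[f(T)]\ \ge\ OPT-\ln N\ \ge\ \Big(1-\frac{3\ln n}{n^2-1}\Big)OPT .
$$

This is the guarantee of [1, Section 5.1] with an explicit constant.

### 4.2 Utility Loss: PrivaCT

Note that $B=(3K+12\sqrt K)\rho/\epsilon$. We work with the smaller quantity

$$
A=(3K+6\sqrt K)\rho/\epsilon .
$$

**Theorem 4.2 (Main theorem).** *For every graph, every partition and every $\epsilon>0$, the following hold.*

*(a) Averaging over both the noise and the sampled tree,*
$$\mathbb E[\ell(T_{dp})]\le 3K\rho/\epsilon+\ln N.$$

*(b) With probability at least $1-\frac1{4n}$ over the noise,*
$$
\mathbb E[\ell(T_{dp})\mid R]\le A+\ln N
\quad\text{and}\quad
\Pr[\ell(T_{dp})\ge A+\ln N+t\mid R]\le e^{-t}\ \text{ for all }t\ge0 .
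$$

*(c) If $\epsilon\le\sqrt K\,n^2/\ln n$, then*
$$
OPT-\mathbb E[f(T_{dp})]\le\frac{2K}{\epsilon}\left(\frac32+\frac6{\sqrt K}\right)\rho=B .
$$
*In this case, on the event in (b), we also have $\mathbb E[\ell(T_{dp})\mid R]\le B$ and $\Pr[\ell(T_{dp})\ge B\mid R]\le e^{-n\ln n}$.*

Part (c) is the inequality stated in [1], whether or not its expectation is read as including the noise. The condition in (c) allows every $\epsilon\le8$ for all $n\ge3$. For the networks evaluated in [1], where $\epsilon\le2$ is used, it allows $\epsilon$ up to $3\cdot10^5$. The tail bound in (c) improves (3), and the success probability rises from $8/9$ to $1-1/(4n)$.

The proof uses two lemmas, each valid for every value of the noise. The first says that noise shifts any comparison between trees by at most $\Delta$.

**Lemma 4.3.** *For all trees $T,T'$,*
$$\big|\,(g(T)-g(T'))-(f(T)-f(T'))\,\big|\le\Delta .$$

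The second turns this into an exponential moment bound.

**Lemma 4.4.** $\ \mathbb E\big[e^{\ell(T_{dp})}\mid R\big]\le Ne^{\Delta}$.

Jensen's inequality then gives the expected loss, and Markov's inequality gives the tail.

## 5 Range of Privacy Budgets

The two results in this section concern the term $\ln N$ and are not needed for Theorem 4.2. The first shows that the exact bound $B$ holds throughout the regime $\ln N\ll B$ assumed in [1].

**Proposition 5.1.** *If $\ln N\le B/4$, then $\mathbb E[\ell(T_{dp})]\le B$. Also, $\mathbb E[\ell(T_{dp})\mid R]\le B$ with probability at least $1-\frac1{4n}$.*

Some restriction is necessary. As $\epsilon$ grows, $B$ tends to zero, while the sampler (2) continues to output suboptimal trees.

**Proposition 5.2.** *Let the graph have exactly one edge, whose endpoints lie in different bins. If $\epsilon\ge40Kn^3$, then $\mathbb E[\ell(T_{dp})]>1/8\ge B$.*

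A random partition does not help. If it separates the two endpoints with probability $q>0$, the expected loss stays above $q/8$ as $B\to0$.

## 6 Related Work

The closest work is [1], to which the algorithms, the bound $B$ and the comparison with $T^*$ are due. Degree vectors come from Qin et al. [2]. The cost function and its value on a clique are due to Dasgupta [3], and Cohen-Addad et al. [4] study its dissimilarity version.

Our tools are standard. Lemma 4.4 is the utility argument for the exponential mechanism of McSherry and Talwar [5], written as a moment bound; [1] uses its tail form. Bounding the noise once and then comparing solutions deterministically is a common way to analyze input perturbation, as in Sealfon's treatment of spanning trees [6, Appendix B]. Imola et al. [7] observe that Dasgupta's cost changes by at most $n$ times the $L_1$ change in the weights, and use this to bound sensitivity. Lemma 4.3 combines that observation with the triangle inequality for degree vectors. What we add is that this estimate already attains the constants of [1], and so replaces its bias, variance and covariance calculations.

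Later work on private hierarchical clustering [7, 8, 9] treats the minimization objective with a trusted curator. We know of no other proof of the PrivaCT bound.

## 7 Conclusion & Future Work

The utility bound for PrivaCT follows from the triangle inequality and the first two moments of one sum of independent variables. Like the original, our analysis concerns the stationary distribution and does not bound the mixing time. For budgets between the ranges of Propositions 5.1 and 5.2, of orders $Kn^2/\ln n$ to $Kn^3$, we have not determined whether the term $\ln N$ can be dropped.

## A Appendix

### A.1 Proofs

**Proof of Lemma 4.3.** The map $x\mapsto\max\{1,x\}$ is $1$-Lipschitz, so the triangle inequality gives $|\bar S_{ij}-S_{ij}|\le\|R_i\|_1+\|R_j\|_1$. The quantity to be bounded is therefore

$$
\Big|\sum_{i<j}(\bar S_{ij}-S_{ij})\big(L_T(i,j)-L_{T'}(i,j)\big)\Big|
\le(n-2)\sum_{i<j}\big(\|R_i\|_1+\|R_j\|_1\big)=\Delta. \qquad\blacksquare
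$$

**Proof of Lemma 4.4.** Keep only the term of $T^*$ in the denominator of (2), and apply Lemma 4.3:

$$
\Pr[T_{dp}=T\mid R]\le e^{g(T)-g(T^*)}\le e^{\Delta-\ell(T)} .
$$

Multiply by $e^{\ell(T)}$ and sum over the $N$ trees. $\blacksquare$

**Proof of Theorem 4.2.** Applied to Lemma 4.4, Jensen's and Markov's inequalities give

$$
\mathbb E[\ell(T_{dp})\mid R]\le\Delta+\ln N,\qquad
\Pr[\ell(T_{dp})\ge\Delta+\ln N+t\mid R]\le e^{-t}. \tag{4}
$$

We have $\Delta\le(n^2-1)W=3\rho W/n$. The absolute value of each noise coordinate is exponential with mean $1/\epsilon$. Hence $W/n$ has mean $K/\epsilon$ and variance $K/(n\epsilon^2)$.

(a) Take expectations in (4) and use $\mathbb E[\Delta]\le3K\rho/\epsilon$.

(b) By Chebyshev's inequality, $W/n\le(K+2\sqrt K)/\epsilon$ with probability at least $1-\frac1{4n}$. On this event $\Delta\le A$, and (4) gives both claims.

(c) By the condition on $\epsilon$ and by (1),

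$$
B-A=\frac{6\sqrt K\rho}{\epsilon}\ge\Big(2n-\frac2n\Big)\ln n\ge\ln N+n\ln n .
$$

Now apply (a), and (b) with $t=n\ln n$. $\blacksquare$

This completes the proof of the main theorem.

**Proof of Theorem 4.1.** The first inequality is (4) with $R=0$. For the second, we recall Dasgupta's clique identity [3]. Among any three leaves, exactly two of the three pairs have the remaining leaf below their least common ancestor. Thus every tree satisfies

$$
\sum_{i<j}L_T(i,j)=2\binom n2+2\binom n3=\rho. \tag{5}
$$

Since $S_{ij}\ge1$, we get $OPT\ge\rho$. By (1), $\ln N\le n\ln n=\frac{3\ln n}{n^2-1}\,\rho\le\frac{3\ln n}{n^2-1}\,OPT$. $\blacksquare$

### A.2 Proofs for the Range of Privacy Budgets

**Proof of Proposition 5.1.** We improve the constant in Lemma 4.3. Fix a user $i$ and an integer $m\ge1$. In any tree, the users $j\ne i$ with $L_T(i,j)\le m+1$ lie in the largest subtree that contains $i$ and has at most $m+1$ leaves. There are therefore at most $m$ of them. Put $\mu_j=\min\{L_T(i,j),L_{T'}(i,j)\}$. Then

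$$
\begin{aligned}
\sum_{j\ne i}|L_T(i,j)-L_{T'}(i,j)|
&\le\sum_{j\ne i}(n-\mu_j)
=\sum_{m=1}^{n-2}\#\{j\ne i:\mu_j\le m+1\}\\
&\le\sum_{m=1}^{n-2}\min\{2m,n-1\}
\le\int_0^{n-1}\min\{2x,n-1\}\,dx=\tfrac34(n-1)^2 .
\end{aligned}
$$

Multiply by $\|R_i\|_1$ and sum over $i$. This proves Lemma 4.3, and hence (4), with $\Delta$ replaced by

$$
\Delta'=\tfrac34(n-1)^2W\le\tfrac34\cdot 3\rho W/n .
$$

So $\mathbb E[\Delta']\le\frac34B$, and $\Delta'\le\frac34B$ on the event used in Theorem 4.2(b). Adding $\ln N\le B/4$ proves both claims. $\blacksquare$

**Proof of Proposition 5.2.** Let $uv$ be the edge. The vectors $d_u$ and $d_v$ are distinct standard basis vectors, and all other degree vectors are zero. So $S_{uv}=2$, and every other dissimilarity is $1$. By (5), $f(T)=\rho+L_T(u,v)$, and therefore $\ell(T)=n-L_T(u,v)$.

Let $a_n$ count the trees of loss $0$, which are those whose root separates $u$ from $v$. Each arises uniquely from such a tree on $n-1$ leaves by attaching a fixed leaf $w\notin\{u,v\}$ above a non-root node. Hence $a_n=(2n-4)a_{n-1}$.

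In a tree of loss $1$, the root splits off a single leaf other than $u$ and $v$, and its other child separates $u$ from $v$. There are $(n-2)a_{n-1}=a_n/2$ such trees.

Let $p_k=\Pr[\ell(T_{dp})=k\mid R]$. By (2) and Lemma 4.3, each tree of loss $1$ is at least $e^{-1-\Delta}$ times as likely as each tree of loss $0$. Thus $1-p_0\ge p_1\ge\frac12e^{-1-\Delta}p_0$, which gives

$$
\mathbb E[\ell(T_{dp})\mid R]\ge1-p_0\ge\varphi(\Delta),\qquad
\varphi(x)=\frac1{1+2e^{1+x}} .
$$

The function $\varphi$ is convex and decreasing on $[0,\infty)$. Also, $\mathbb E[\Delta]\le B\le5Kn^3/\epsilon\le1/8$. By Jensen's inequality,

$$
\mathbb E[\ell(T_{dp})]\ge\varphi(1/8)>1/8,
$$

where the last step uses $e^{9/8}<7/2$. $\blacksquare$
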